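# Sorted-row upper bounds for clustering under stability of large subsets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A clustering has stable large subsets if each part of a cluster prefers the rest of that cluster to each part of another cluster by a margin $\gamma$, whenever the two parts together contain an $s$ fraction of the data. Balcan, Blum and Vempala showed that for $s=O(\varepsilon^2\gamma/k^2)$ one can build a tree with a pruning of error $\varepsilon$. Their algorithm takes time exponential in $k/\gamma^2$, and they asked for one that is polynomial in $k$ and $1/\gamma$. We give such an algorithm. It takes $\tilde O(n^2k^3/(\varepsilon^3\gamma))$ time, allows asymmetric similarities, and recovers every cluster of at least $\varepsilon n/k$ points exactly. The main tool comes from the silhouette bound of Sträng and Dinh: a point's unknown average over its own cluster is replaced by a ceiling read from its sorted row. For fixed $\gamma$, the range of $s$ that we handle is optimal up to a constant factor. We also close the gap that Balcan, Blum and Vempala left for the list size under average attraction with two clusters.

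## 1. Introduction

Many clustering tasks begin with a heuristic similarity score and aim to recover an unknown correct partition. Balcan, Blum and Vempala [1] studied which relations between the score and the partition make this possible. Since the right granularity is usually ambiguous, their algorithms may return a tree, provided that one of its prunings is accurate.

One of their main conditions is *stability*: no part of a cluster is more attracted to a part of another cluster than to the rest of its own. For symmetric similarities, average linkage succeeds if this holds for all parts. That requirement is brittle, because a single misleading pair of points can violate it. They therefore introduced *strong stability of large subsets*, which exempts pairs of parts that together contain fewer than $sn$ of the $n$ points.

Linkage fails under the relaxed condition. The algorithm of [1] instead lists exponentially many candidate clusters and then tests them against each other. Its authors left the following problem open.

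> *Question: Under strong stability of large subsets, can an accurate tree be found in time polynomial in the number of clusters $k$ and the inverse margin $1/\gamma$?*

Our contributions are these:

- We answer the question affirmatively whenever $s\le 10^{-6}\varepsilon\gamma\max\{\varepsilon,\gamma\}/k^2$ (Theorem 1 and Corollary 1). Up to the constant, this contains the range of [1]. Large clusters are recovered exactly, for all stable clusterings at once.
- We show that an accurate tree need not exist once $s$ reaches a constant multiple of $\varepsilon/k^2$ (Proposition 2).
- We settle a companion question of [1]. If only each point's average attraction has margin $\gamma$, the optimal list size for two clusters is $\exp(\Theta(\gamma^{-2}\log^2(1/\varepsilon)))$ (Theorem 2).

Sections 2 and 3 give background and definitions. Section 4 develops the algorithm, Section 5 analyzes three constructed datasets, and Section 6 concludes. Table 1 collects the main symbols.

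**Table 1.** Main notation.

| Symbol | Description |
|---|---|
| $S$, $n$ | Dataset and its size |
| $K(A,B)$ | Average similarity from $A$ to $B$ |
| $\sigma$, $L$ | Seed size and smallest cluster size recovered |
| $C$, $m$ | A cluster to be recovered and its size |
| $a(x)$, $u(x)$ | Average similarity of $x$ to $C$, and its ceiling |
| $W$, $G$ | Excess above and deficit below the ceiling |
| $r(y)$ | Total normalized excess in column $y$ |

## 2. Related work

*Stability of large subsets.* The closest result is that of [1]. For $s=O(\varepsilon^2\gamma/k^2)$, it gives a randomized algorithm with error $\varepsilon$ and running time exponential in $k/\gamma^2$. We know of no later improvement under this condition. We keep two ideas from that work: scoring points by their average similarity to a sample, and the test for crossing candidates in Lemma 6.

*Robust linkage.* Balcan, Liang and Gupta [2] give polynomial-time algorithms under good neighborhood conditions. These require that, for most points $x$, nearly all of the $|C(x)|$ nearest neighbors of $x$ belong to its cluster $C(x)$. Stability of large subsets does not imply this (Section 5.1). Our easier case, Lemma 3, uses neighbor lists in a similar spirit. The order in which we grow clusters is the maximum adjacency order of Nagamochi and Ibaraki [3].

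*Bounds from sorted rows.* Sträng and Dinh [4] bound each point's silhouette width by giving it the most favorable cluster of each size, which is a prefix of its sorted row. The bound needs no clustering to compute, and they use it to evaluate clusterings. We use its within-cluster half as a threshold for finding them. The additional observation is a dichotomy: either a prefix of the row is almost entirely in the right cluster, or the ceiling is accurate enough to replace the unknown average.

*Average attraction.* For constant $k$, the bounds in [1] on the list size have exponents of order $1/\gamma$ and $1/\gamma^2$, and closing this gap is posed there as an open question. Our lower bound adapts the first-moment counting of locally stable spin-glass states [5].

## 3. Preliminaries

A *similarity* on a set $S$ of $n$ points is any function $K:S\times S\to[-1,1]$. Symmetry is not assumed. We write $K(A,B)$ for its average over $A\times B$, and $z_+=\max\{z,0\}$. *Row $x$* is the list $(K(x,y))_{y\in S}$. Ties are broken arbitrarily throughout.

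**Definition 1** (Clusterings and trees). A *$k$-clustering* is a partition of $S$ into at most $k$ clusters. Two clusterings are *$\varepsilon$-close* if, under some one-to-one matching of their clusters, at most $\varepsilon n$ points are misplaced. A *tree* has root $S$, and the children of each internal node partition that node. A *pruning* is a partition of $S$ into nodes.

Two sets *cross* if they intersect and neither contains the other. A family without crossing pairs is *laminar*.

**Definition 2** (Strong stability of large subsets [1]). A clustering is *$(s,\gamma)$-stable* if
$$K(A,C\setminus A)>K(A,A')+\gamma$$
for all distinct clusters $C,C'$ and all nonempty $A\subsetneq C$, $A'\subseteq C'$ with $|A|+|A'|\ge sn$.

Fix $k\ge2$ and $\varepsilon,\gamma,\delta\in(0,1]$, and set
$$s_0=\frac{\varepsilon\gamma\max\{\varepsilon,\gamma\}}{10^6k^2},\qquad \sigma=\lceil s_0n\rceil,\qquad L=\frac{\varepsilon n}{k}.$$
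Increasing $s$ weakens Definition 2, so it suffices to treat $s=s_0$.

**Definition 3** (Target). A *target* is a set $C\ne S$ with $|C|\ge L$ that is a cluster of some $(s_0,\gamma)$-stable $k$-clustering.

If $\sigma\ge2$, then $\sigma\le2s_0n$. It follows that
$$L\ge 100k\sigma/\gamma, \tag{1}$$
and that
$$L\ge100k\sigma/\gamma^2\ \text{ if }\gamma\ge\varepsilon,\qquad L^2\ge5\cdot10^5\,\sigma n/\gamma\ \text{ if }\gamma<\varepsilon. \tag{2}$$

## 4. Finding clusters from sorted rows

Any $\sigma$ points of a target can be grown greedily into the whole target (Lemma 5). The difficulty is to find $\sigma$ points with no outsider among them. We show that two rows suffice to select such a set.

Until Section 4.1, assume $\sigma\ge2$ and fix a target $C$ of size $m$. For $x\in C$, put $a(x)=K(x,C)$.

**Lemma 1.**

(a) *For $x\in C$, fewer than $k\sigma$ points $y\notin C$ satisfy $K(x,y)\ge a(x)-\gamma/2$.*

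(b) *For $y\notin C$, any $\sigma$ of the numbers $K(x,y)-a(x)$, $x\in C$, have average below $-\gamma/2$.*

**Proof.** If $A\subset C$ and $1\le|A|\le\sigma$, then (1) gives
$$K(A,C\setminus A)-K(A,C)=\frac{|A|}{m}\big(K(A,C\setminus A)-K(A,A)\big)\le\frac{2\sigma}{m}\le\frac\gamma2 .$$
Thus $K(A,A')<K(A,C)-\gamma/2$ whenever $A'$ lies in another cluster and $|A|+|A'|\ge\sigma$. Taking $A=\{x\}$ shows that no other cluster contains $\sigma$ points of the kind described in (a). Taking $|A|=\sigma$ and $A'=\{y\}$ proves (b). □

We will twice use the following fact. Suppose some numbers are at most $2$ and have mean zero, and a fraction $\rho$ of them are at least $-\eta$, where $0<\eta\le1$. Then $0\le2\rho-(1-\rho)\eta$, so
$$\rho\ge\eta/3. \tag{3}$$

**Definition 4** (Seed). For a weight $w:S\to[0,\infty)$, write $w(A)=\sum_{y\in A}w(y)$. The *seed* of $w$ consists of the $\sigma$ points $z$ with the highest scores $\sum_{y\in S}w(y)K(y,z)$. The weight is *reliable* for $C$ if
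$$w(C)>0,\qquad \max_{y\in C}w(y)\le \frac{w(C)}{\sigma},\qquad w(S\setminus C)\le\frac{\gamma\, w(C)}{10}.$$

**Lemma 2.** *The seed of a reliable weight is contained in $C$.*

**Proof.** Normalize $w(C)=1$, and let $f(z)=\sum_{y\in C}w(y)(K(y,z)-a(y))$. On $C$, the vector $\sigma w$ has entries in $[0,1]$ and sum $\sigma$. It is therefore a convex combination of indicators of $\sigma$-element sets. By Lemma 1(b), $f(z)<-\gamma/2$ for every $z\notin C$.

On $C$, the function $f$ has mean zero and is at most $2$. By (3) and (1), at least $\gamma m/12\ge\sigma$ points of $C$ have $f(z)\ge-\gamma/4$.

After subtracting a constant, each score differs from $f$ by at most $\gamma/10$. Since $2\gamma/10<\gamma/4$, these points of $C$ outscore every outsider. □

Let $t=\lceil11k\sigma/\gamma\rceil$, so that $t\le12k\sigma/\gamma\le m/8$. Call $x\in C$ *wide* if at least $t$ points $y\in C$ have $K(x,y)\ge a(x)-\gamma/2$. Otherwise call it *narrow*.

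**Lemma 3.** *If $x$ is wide, the indicator of the $t$ largest entries of row $x$ is reliable. If $\gamma\ge\varepsilon$, every point of $C$ is wide.*

**Proof.** For wide $x$, these $t$ entries are all at least $a(x)-\gamma/2$. By Lemma 1(a), fewer than $k\sigma$ of them lie outside $C$. Hence at least $10k\sigma/\gamma$ lie inside, which gives reliability. If $\gamma\ge\varepsilon$, then (3) and (2) give every $x\in C$ at least $\gamma m/6\ge t$ qualifying points in $C$. □

For a narrow point, the top of the row may contain too many outsiders. In that case the sorted-row bound of [4] is accurate, and we use it to filter them out.

**Definition 5** (Ceiling and filtered row). Fix an integer $1\le\mu\le n$, which serves as a guess for $m$. For each $x\in S$, the *ceiling* $u(x)$ is the average of the $\mu$ largest entries of row $x$. Put
$$W(x,y)=(K(x,y)-u(x))_+,\qquad G(x,y)=(u(x)-K(x,y))_+,$$
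$$\omega(x)=\sum_{y\in S}W(x,y),\qquad P(x,y)=\frac{W(x,y)}{\omega(x)},\qquad r(y)=\sum_{x\in S}P(x,y),$$
with $P(x,y)=0$ when $\omega(x)=0$. *Row $x$ filtered by row $x'$* is the weight
$$w_{x,x'}(y)=\begin{cases}P(x,y)&\text{if }G(x',y)\le 400\,\omega(x)\,r(y)/\mu,\\ 0&\text{otherwise.}\end{cases}$$

These quantities depend only on $K$ and $\mu$, and $\sum_y r(y)\le n$.

The reason for the filter is Lemma 1(b). An outsider with a large excess in the rows of $C$ must have a large deficit in almost all of them, so a second row exposes it. Members of $C$ can also have large deficits. The factor $r(y)$ protects those that carry much of the weight.

**Lemma 4.** *Let $m/2<\mu\le m$. Then $u(x)\ge a(x)$ for all $x\in C$. If $x$ is narrow, then*
$$\omega(x)\ge\frac{\gamma m}{5},\qquad \sum_{y\in C}P(x,y)\ge\frac9{10},\qquad \sum_{y\in C}G(x,y)\le8\,\omega(x).$$

**Proof.** Since $\mu\le m$, the $\mu$ largest entries of a row have average at least that of any $m$ entries. This proves the first claim.

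For narrow $x$, let
$$p=\sum_{y\in C}(K(x,y)-a(x))_+=\sum_{y\in C}(a(x)-K(x,y))_+ .$$
At least $7m/8$ terms of the second sum exceed $\gamma/2$, so $p\ge 2\gamma m/5$. By Lemma 1(a) and (1),
$$\sum_{y\notin C}W(x,y)\le\sum_{y\notin C}(K(x,y)-a(x))_+\le2k\sigma\le\frac p{20}. \tag{4}$$
Consequently,
$$u(x)-a(x)\le\frac1\mu\sum_{y\in S}(K(x,y)-a(x))_+\le\frac{3p}{m}.$$

At most $m/8$ entries indexed by $C$ exceed $a(x)$. Raising the threshold from $a(x)$ to $u(x)$ therefore leaves
$$\omega(x)\ge\sum_{y\in C}W(x,y)\ge p-\frac m8\cdot\frac{3p}m\ge\frac p2 .$$
This gives the first inequality, and together with (4) it gives the second. For the third, $\sum_{y\in C}G(x,y)\le p+m\cdot 3p/m=4p\le8\omega(x)$. □

**Proposition 1.** *Suppose that at least half the points of $C$ are narrow, and let $m/2<\mu\le m$. There are sets $H,H'\subseteq C$, each of size at least $m/4$, such that $w_{x,x'}$ is reliable for at least half the pairs $(x,x')\in H\times H'$.*

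**Proof.** By Lemma 3 we have $\gamma<\varepsilon$, so the second bound in (2) applies. Let $\omega^*>0$ be a median of $\omega$ over the narrow points. Let $H$ consist of the narrow points with $\omega\ge\omega^*$, and $H'$ of those with $\omega\le\omega^*$. Draw $x\in H$ and $x'\in H'$ independently and uniformly, and write $w=w_{x,x'}$.

*Weight inside $C$.* Fix $x'$. Whatever $x$ is, the filter can remove $y\in C$ only if
$$G(x',y)>400\,\omega^*r(y)/m.$$
Every such $y$ satisfies
$$\mathbb E_xP(x,y)\le\frac{r(y)}{|H|}\le\frac{4r(y)}m\le\frac{G(x',y)}{100\,\omega^*}.$$
By Lemma 4, the expected weight removed from $C$ is at most $8\omega(x')/(100\omega^*)\le0.08$. By Markov's inequality, it exceeds $0.4$ with probability at most $1/5$. The weight of $C$ before filtering is at least $0.9$, so
$$\Pr[w(C)<1/2]\le1/5. \tag{5}$$

*Weight outside $C$.* Fix $y\notin C$. Sort the numbers $K(z,y)-u(z)$, $z\in C$, and let $-d$ be the $\sigma$-th largest. Since $u\ge a$ on $C$, Lemma 1(b) shows that the $\sigma$ largest have negative sum. Hence $d>0$, and all positive numbers in the list are among these $\sigma$. The other numbers among these $\sigma$ are each at least $-d$. It follows that
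$$\sum_{z\in C}W(z,y)\le\sigma d,\qquad |\{z\in C:G(z,y)<d\}|<\sigma. \tag{6}$$

If $G(x',y)\ge d$ and $y$ passes the filter, then $1/\omega(x)\le800\,r(y)/(md)$. So in every case
$$w(y)\le\frac{800\,r(y)\,W(x,y)}{md}+P(x,y)\,\mathbf 1[G(x',y)<d].$$
Take expectations, using (6), independence, and $|H|,|H'|\ge m/4$. The unknown $d$ cancels:
$$\mathbb E\,w(y)\le\frac{3200\,\sigma\,r(y)}{m^2}+\frac{4\sigma}m\,\mathbb E_xP(x,y).$$
Summing over $y\notin C$ and applying (2) gives
$$\mathbb E\,w(S\setminus C)\le\frac{3204\,\sigma n}{m^2}<\frac\gamma{100},\qquad\text{so}\qquad \Pr[w(S\setminus C)>\gamma/20]\le1/5. \tag{7}$$

*Largest weight.* By Lemma 4 and (1), $w(y)\le2/\omega(x)\le10/(\gamma m)\le1/(2\sigma)$ for all $y$. Thus $w$ is reliable unless one of the events in (5) and (7) occurs. □

### 4.1. Algorithm

We now allow $\sigma=1$ as well. To *grow* a nonempty set $A$, repeatedly add the point outside the current set to which that set has the highest average similarity. Let $A_j$ be the resulting set of size $j$, and put
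$$v_j=\max_{z\notin A_j}K(A_j,z)\qquad(|A|\le j<n).$$
We *record* $A_j$ if $L\le j<n$ and one of the following holds:

- $j\le4/\gamma$;
- $j>|A|$ and $v_j\le v_{j-1}-\gamma/2$.

**Lemma 5.** *Growing $A$ takes $O(n^2)$ time and records at most $12k/(\varepsilon\gamma)$ sets. If $|A|\ge\sigma$, every target containing $A$ is recorded.*

**Proof.** Maintaining the sums $\sum_{y\in A_j}K(y,z)$ gives the time bound.

Adding the $j$-th point changes each average by at most $2/j$, so $v_j\le v_{j-1}+2/j$. The increases at indices $j\ge L$ total at most $2n/L=2k/\varepsilon$. As $|v_j|\le1$, there are at most $(2+2k/\varepsilon)/(\gamma/2)\le8k/(\varepsilon\gamma)$ decreases of at least $\gamma/2$ at these indices. The first recording rule adds at most $4/\gamma$ sets.

Let $C\supseteq A$ be a target of size $m$. While $A_j\subsetneq C$, stability gives
$$K(A_j,C\setminus A_j)>K(A_j,z)+\gamma\qquad\text{for all }z\notin C.$$
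The next point therefore lies in $C$, and eventually $A_m=C$. If $m\le4/\gamma$, the first rule records it.

Otherwise, if $m>|A|$, the displayed inequality at $j=m-1$ gives $v_m\le v_{m-1}-\gamma+2/m\le v_{m-1}-\gamma/2$, so the second rule records it. To cover $m=|A|$, we also record the starting set whenever $|A|\ge L$. The stated count still holds, because $4/\gamma+1\le4k/(\varepsilon\gamma)$. □

Recorded sets need not be targets. The test of [1] resolves conflicts between them.

**Lemma 6.** *Suppose a target $C$ crosses a set $Y$ with $|Y|\ge L$, and put $A=C\cap Y$. Then $K(A,C\setminus A)>K(A,Y\setminus A)$.*

**Proof.** If $|A|\ge\sigma$, apply stability to $A$ and each point of $Y\setminus A$.

Otherwise $\sigma\ge2$, and $|Y\setminus A|\ge L/2$ by (1). Split $Y\setminus A$ according to a stable clustering that contains $C$. Stability applies to each piece of size at least $\sigma$. The other pieces make up a fraction $f\le2k\sigma/L\le\gamma/50$ of $Y\setminus A$. Hence
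$$K(A,Y\setminus A)-K(A,C\setminus A)\le-(1-f)\gamma+2f<0.\qquad\square$$

**Algorithm 1: Recovery of large clusters.**

Start with $\mathcal F=\{S\}$. Repeat the following $\lceil32(k/\varepsilon)^2\ln(k/(\varepsilon\delta))\rceil$ times, and then return $\mathcal F$.

1. Draw $x,x'\in S$ independently and uniformly.
2. If $\sigma=1$, take $\{x\}$ as the only seed. Otherwise take the seed of the indicator of the $t$ largest entries of row $x$, and the seed of $w_{x,x'}$ for each power of two $\mu\in(L/2,n]$.
3. Grow each seed.
4. Insert the recorded sets into $\mathcal F$ one at a time. While the new set $X$ is present and crosses a member $Y$, put $A=X\cap Y$. Delete $X$ if $K(A,X\setminus A)\le K(A,Y\setminus A)$, and delete $Y$ otherwise.

**Theorem 1.** *Let $s\le10^{-6}\varepsilon\gamma\max\{\varepsilon,\gamma\}/k^2$. Algorithm 1 uses*
$$O\!\left(n^2\,\frac{k^3}{\varepsilon^3\gamma}\,\log^2\frac{k}{\varepsilon\delta}\right)$$
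*arithmetic operations and returns a laminar family $\mathcal F$ of sets of size at least $\varepsilon n/k$. With probability at least $1-\delta$, this family contains every cluster of size at least $\varepsilon n/k$ of every $(s,\gamma)$-stable $k$-clustering.*

**Proof.** Step 4 keeps $\mathcal F$ laminar. It never deletes $S$, and by Lemma 6 it never deletes a target.

Lemma 6 also shows that two targets cannot cross, since each would strictly win the comparison. The inclusion-minimal targets are therefore disjoint, and there are at most $k/\varepsilon$ of them. By Lemma 5, it suffices to obtain a seed inside each one.

Fix a minimal target $C$ and consider one round.

- If $\sigma=1$, the round succeeds when $x\in C$, which has probability at least $\varepsilon/k$.
- If $\sigma\ge2$ and at least half of $C$ is wide, Lemmas 2 and 3 give success with probability at least $\varepsilon/(2k)$.
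- Otherwise, one of the guesses satisfies $m/2<\mu\le m$. Proposition 1 and Lemma 2 give success with probability at least $\frac12(\varepsilon/4k)^2$.

All rounds fail for $C$ with probability at most $\varepsilon\delta/k$, and a union bound proves correctness.

Each round produces $O(\log(k/\varepsilon))$ seeds. Computing one takes $O(n^2)$ time, since linear-time selection finds the largest entries of each row. Each seed yields $O(k/(\varepsilon\gamma))$ insertions. A laminar family has at most $2n$ members, so searching for a crossing member and comparing with it takes $O(n^2)$ time. Each comparison deletes a set, so there are no more comparisons than insertions. Multiplying by the number of rounds gives the bound. □

*Removing randomness.* Running the loop once for each of the $n^2$ pairs $(x,x')$ gives a deterministic algorithm that always succeeds. Its running time is $O(n^4k\log(k/\varepsilon)/(\varepsilon\gamma))$.

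### 4.2. Extension to trees with few leaves

The family $\mathcal F$ may leave points of small clusters outside all of its minimal members. Attaching those points gives the tree that the question asks for.

**Corollary 1.** *With the hypothesis, time bound and success probability of Theorem 1, one can construct a tree with at most $k/\varepsilon$ leaves such that every $(s,\gamma)$-stable $k$-clustering is $\varepsilon$-close to a pruning with at most $k$ parts.*

**Proof.** For each point, take the smallest member of $\mathcal F$ containing it, and assign the point to a minimal member of $\mathcal F$ inside that set. For $X\in\mathcal F$, let $X^+\supseteq X$ consist of the points assigned to minimal members inside $X$. The sets $X^+$ form a tree. Its leaves correspond to disjoint sets of size at least $L$, so there are at most $k/\varepsilon$ leaves.

Consider a stable clustering, and suppose that $j$ of its clusters have fewer than $L$ points. Take $C^+$ for each of its large clusters $C$. Also take $M^+$ for each minimal member $M$ that lies in no large cluster. These nodes partition $S$.

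By laminarity and minimality, each such $M$ is disjoint from all large clusters. The small clusters contain at most $jL$ points, so there are at most $j$ such sets $M$. The pruning thus has at most $k$ parts. Matching each $C^+$ with $C$ misplaces at most $jL\le\varepsilon n$ points. □

## 5. Synthetic instances

### 5.1. Failure of linkage and of good neighborhoods

Take two clusters of size $n/2$, each divided into equal halves. Set the similarity to $0$ within a half, $4/5$ between the halves of one cluster, and $1/5$ between clusters. As in [2], raise it to $1$ on a perfect matching between the clusters.

Suppose $A$ contains fractions $\alpha$ and $\beta$ of the two halves of its cluster $C$. Then
$$K(A,C\setminus A)=\frac45\cdot\frac{\alpha+\beta-2\alpha\beta}{(\alpha+\beta)(2-\alpha-\beta)}\ge\frac25 .$$
For $A'$ in the other cluster, $K(A,A')\le\frac15+\frac{4}{5\max\{|A|,|A'|\}}$. The clustering is therefore $(17/n,1/10)$-stable, and Theorem 1 recovers it exactly for large $n$.

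Single, average and complete linkage all begin by merging every matched pair. Moreover, half of the $n/2$ nearest neighbors of each point lie in the wrong cluster.

### 5.2. The range of $s$

For fixed $\gamma\le1/2$, Corollary 1 allows $s$ of order $\varepsilon/k^2$. No algorithm can improve this order.

**Proposition 2.** *Let $k\ge5$, let $\varepsilon\le1/6$ be a positive rational, and put $s=25\varepsilon/(k-1)^2$. There are arbitrarily large datasets with two $(s,1/2)$-stable $k$-clusterings that are not both $\varepsilon$-close to prunings of any one tree.*

**Proof.** Put $g=k-1$. Arrange $5\varepsilon n$ points in a $g\times g$ grid with $b$ points per cell, so that $sn=5b$. The remaining points form a background cluster. Two points have similarity $1$ if they share a grid row, a grid column or the background, and similarity $0$ otherwise.

Cluster the grid either by rows or by columns. In both cases, similarities within clusters equal $1$. Across clusters, $K(A,A')\le b/\max\{|A|,|A'|\}\le2/5$ whenever $|A|+|A'|\ge5b$. Both clusterings are thus stable.

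Suppose each is $\varepsilon$-close to a pruning of the same tree. At least $3/5$ of the grid points are correctly placed in both prunings. They occupy at least $3g^2/5>2g$ cells. At most $g$ occupied cells are alone in their row, and at most $g$ are alone in their column.

Hence there are points $x,y,z$, correctly placed in both prunings, such that $y$ shares only its row with $x$ and $z$ shares only its column with $x$. One node of the tree contains $x,y$ but not $z$. Another contains $x,z$ but not $y$. These nodes cross, which is impossible. □

### 5.3. Average attraction

A clustering has *$\gamma$-average attraction* if $K(x,C)\ge K(x,C')+\gamma$ for all distinct clusters $C,C'$ and all $x\in C$. This is the similarity version of a lower bound on each point's silhouette numerator.

Let $\mathcal N(\varepsilon,\gamma)$ be the worst-case length of a shortest list of $2$-clusterings such that every $2$-clustering with this property is $\varepsilon$-close to a list entry. The sampling algorithm of [1] gives
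$$\log\mathcal N(\varepsilon,\gamma)=O(\gamma^{-2}\log^2(1/\varepsilon)).$$
We show that this is optimal.

**Theorem 2.** *For all $\varepsilon$ and $\gamma$ below an absolute constant, $\log\mathcal N(\varepsilon,\gamma)=\Omega(\gamma^{-2}\log^2(1/\varepsilon))$, even for symmetric similarities.*

**Proof.** Set
$$q=\Big\lfloor\frac1{200\varepsilon}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{2\ln q}{(320\gamma)^2}\Big\rfloor,\qquad N=q\ell,\qquad h=\sqrt{\frac{2\ln q}{\ell}} .$$
For small $\varepsilon$ and $\gamma$, both $q$ and $\ell$ exceed any prescribed constant, and $320\gamma\le h\le1/20$.

*Construction.* Let $U$ have $N$ points, and let $S$ consist of $U$ and a copy $\{x':x\in U\}$. Let $J$ be a symmetric matrix on $U$ with zero diagonal and independent uniform signs above the diagonal. With $\beta=2.05h$, define
$$K(x,y)=\frac{J_{xy}}8,\qquad K(x,y')=K(y',x)=\frac{\beta-J_{xy}}8,\qquad K(x',y')=1 .$$
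For an $\ell$-element set $T\subseteq U$, put $f_T(x)=\ell^{-1}\sum_{y\in T}J_{xy}$. Call $T$ *good* if $f_T\ge1.05h$ on $T$ and $f_T\le h$ on $U\setminus T$.

For $x\in U$, direct summation gives
$$K(x,T)-K(x,S\setminus T)=\frac{2N}{2N-\ell}\cdot\frac{f_T(x)-1.025h}{8}.$$
If $T$ is good, this is at least $h/320\ge\gamma$ on $T$ and at most $-\gamma$ on $U\setminus T$. Each copied point has $K(x',T)\le1/4$ and $K(x',S\setminus T)\ge7/16$. So $\{T,S\setminus T\}$ has $\gamma$-average attraction whenever $T$ is good.

*Probability of being good.* Fix $T$. The conditions for points of $U\setminus T$ involve disjoint sets of entries, none of them inside $T\times T$. By Hoeffding's inequality, each fails with probability at most $e^{-\ell h^2/2}=1/q$. They all hold with probability at least $(1-1/q)^{q\ell}\ge4^{-\ell}$.

Let $E$ be the event that the conditions on $T$ hold. Let $Q$ be the product measure under which the signs inside $T$ have mean $b=1.1h$. For $x\in T$, under $Q$ the variable $f_T(x)$ has mean $1.1h(1-1/\ell)$ and variance at most $1/\ell=h^2/(2\ln q)$. By Chebyshev's inequality, each condition has $Q$-probability at least $1/2$.

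These conditions are increasing events. Harris's inequality [6] states that increasing events are positively correlated under a product measure, so $Q(E)\ge2^{-\ell}$.

Let $\Lambda$ be the density of $Q$ with respect to uniform signs. Since $b\le0.1$, Taylor's theorem gives $\frac12((1+b)^{4/3}+(1-b)^{4/3})\le1+b^2/4$. Hence $\mathbb E\Lambda^{4/3}\le e^{\ell^2b^2/8}$. Hölder's inequality gives $Q(E)\le\Pr(E)^{1/4}(\mathbb E\Lambda^{4/3})^{3/4}$, and therefore
$$\Pr(E)\ge16^{-\ell}e^{-3\ell^2b^2/8}\ge16^{-\ell}q^{-0.91\ell}.$$

*Counting.* There are $\binom N\ell\ge q^\ell$ choices of $T$. By linearity of expectation, some $J$ has at least $64^{-\ell}q^{0.09\ell}$ good sets.

A list entry is $\varepsilon$-close to $\{T,S\setminus T\}$ only if $T$ differs from one of its two sides in at most $2\varepsilon N\le\ell/100$ points. One entry thus covers at most $2(100eq)^{\ell/100}$ sets $T$. For large $q$, the list must have at least $q^{\ell/20}$ entries. Finally, $\ell\ln q=\Omega(\gamma^{-2}\log^2(1/\varepsilon))$. □

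## 6. Summary

### 6.1. Limitations

*Form of the condition.* Definition 2 applies when $|A|+|A'|\ge sn$, and our proofs use pairs in which one set is a single point. They do not cover the weaker assumption that constrains only pairs in which both sets are large.

*Dependence on the margin.* The admissible range of $s$ shrinks with $\gamma$, while the obstruction in Proposition 2 does not. We do not know whether polynomial running time requires this loss.

*Constants.* The constants were chosen to keep the proofs short. We report no experiments and make no claim about practical speed.

### 6.2. Conclusion

Strong stability of large subsets permits accurate hierarchical clustering in time quadratic in $n$ and polynomial in $k$, $1/\gamma$ and $1/\varepsilon$. Each row of a large cluster either has an almost pure prefix or has a ceiling close to its true within-cluster average. In the second case, a second row filters out enough of the outsiders to produce a seed. This replaces the exponential list of [1], which Theorem 2 shows to be unavoidable under average attraction alone. A natural next question is whether polynomial time is possible for $s$ of order $\varepsilon/k^2$, with no dependence of $s$ on the margin.
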